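# An Additive Price of Decentralization for Stochastic Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents on a graph act online on i.i.d. data, with possibly nonconvex local costs and average coupling constraints. We define the loss of a scheme as its expected cost regret over $T$ rounds plus the expected largest violation accumulated over a time window. Given bounds on the constraint functions and on an optimal multiplier, we construct a distributed algorithm with loss $O(\Gamma_T+\Delta\log(2+T/\Delta^2))$ on every instance. Here $\Delta$ is the diameter plus one, and $\Gamma_T\le2\sqrt T$ is an explicit functional of the dual function that does not involve the graph. The algorithm is not told the horizon, the distribution or the shape of the dual function. In the worst case, a term of order $\min\{\Delta-1,T\}$ is unavoidable. Under a nondegeneracy condition on the noise, $\Gamma_T=O((R+\log T)\log\log T)$, where $R$ is the loss of any centralized planner, even one who knows the future. No causal scheme can always avoid the factor $\log\log T$. With one coupling constraint, this factor disappears when the planner is causal.**

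***Index Terms*— Distributed optimization, Stochastic resource allocation, Fundamental limits**

## I. Introduction

Camisa, Notarnicola and Notarstefano [1] study networked agents that observe a random environment and share resources subject to constraints in expectation. They prove that a consensus-based dual subgradient method converges and that its decisions are feasible in an ergodic sense. They give no rate. For an operator, however, the question is quantitative: how much cost is lost, how much storage is needed, and how much of either is due to the absence of a coordinator? We answer this question instance by instance.

**Literature.** The usual $O(\sqrt T)$ bound for consensus subgradient methods is multiplied by a factor that grows with the inverse spectral gap [2]. For adversarial online losses, such a factor is necessary [3]. In offline nonsmooth optimization, primal-dual methods can confine the network to a lower-order term [4], [5]. Those results concern the worst-case accuracy of an averaged output, not the decisions implemented along the way.

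Without a communication graph, the tradeoff between cost and backlog has a long history. Berry and Gallager [6] proved a square-root lower bound, which Neely [7] approached within a logarithm. The methods of [8], [9] are within a squared logarithm of the square-root law under smoothness-type conditions on the dual, and [8] also treats polyhedral duals.

The closest finite-time result is due to Gao et al. [10]. For online linear programs with a unique dual optimum and growth exponent $k$, they obtain $O(T^{(k-1)/(2k-1)}\log T)$ regret plus violation, with $O(T^{1/3})$ for $k=2$ and $O(\log T)$ for $k=1$. Their method is centralized, is tuned to $T$ and $k$, and controls the violation at time $T$ only. For such terminal budgets, smaller regret is possible under further assumptions [11], [12]. We require control of every time window.

**Contributions.** Let $h(\rho)$ be the smallest dual suboptimality at distance $\rho$ from an optimal multiplier, and let

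$$\Gamma_T=\inf_{\epsilon>0}\Big\{T\epsilon+\int_0^1\frac{d\rho}{\epsilon+h(\rho)}\Big\}. \tag{1}$$

Under boundedness assumptions alone, one distributed algorithm has loss at most $K\big(\Gamma_T+\Delta\log(2+T/\Delta^2)\big)$ for all $T$, with an absolute constant $K$ (Theorem 4.1). The graph therefore enters additively, although the dual may be nonsmooth and have many maximizers. Each round requires one local minimization and two $p$-vectors per link and direction, where $p$ is the number of coupling constraints.

On every graph, the network term is optimal in the worst case up to its logarithm, once $T\ge\Delta$ (Proposition 5.1). For nondegenerate noise, and up to additive logarithmic terms, $\Gamma_T$ is within a factor $\log\log T$ of clairvoyant optimality (Theorem 5.2). If $p=1$, it is within a constant of causal optimality (Theorem 5.3). The factor $\log\log T$ cannot be removed (Proposition 5.4).

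Several ingredients are borrowed. Adding a backlog term to a learned multiplier comes from [8], [9]. Our inner iteration is of primal-dual/EXTRA type [13], [14]. Square-root accumulators come from AdaGrad [15], and interleaving to remove delay from [16]. An integral like that in (1) arises in one-dimensional Brownian drift control [17]. To our knowledge, the new ingredients are a step-size indexed by the scale of the price deviation, and event-triggered blocks that pay for their own network overhead.

**Organization.** Section II states the problem. Section III derives the algorithm, and Section IV analyzes it. Section V proves the lower bounds.

## II. Stochastic Constraint-Coupled Optimization

### A. Problem Set-up

As in [1], $N$ agents face the problem

$$\min_{\chi_i(\cdot)\in X_i}\ \sum_{i=1}^N\mathbb E[f_i(\chi_i(\mathrm w);\mathrm w)]\quad\text{subj. to}\quad\sum_{i=1}^N\mathbb E[g_i(\chi_i(\mathrm w);\mathrm w)]\le0, \tag{2}$$

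where $g_i$ takes values in $\mathbb R^p$. For $\mu\in\mathbb R^p$, define

$$q_i(\mu;w)=\min_{x\in X_i}\{f_i(x;w)+\mu^\top g_i(x;w)\},\qquad \tilde q=\sum_iq_i,\qquad q(\mu)=\mathbb E[\tilde q(\mu;\mathrm w)].$$

Our benchmark is $q^\star=\sup_{\mu\ge0}q(\mu)$. It never exceeds the optimal cost of (2), and equals it under the hypotheses of [1, Prop. 4.1].

*Assumption 2.1:* The sets $X_i$ are nonempty and compact. The functions $f_i,g_i$ are continuous in $x$ and measurable in $w$, and $\mathbb E\max_{x\in X_i}|f_i(x;\mathrm w)|<\infty$. Moreover, $\|g_i\|\le C_i$, where $C_i>0$ and $\sum_iC_i=1$. Finally, $q^\star=q(\mu^\star)$ for some $\mu^\star\ge0$ with $\|\mu^\star\|\le1$. □

This assumption holds throughout. The two normalizations only fix units, given bounds on the constraints and on a multiplier. Slater's condition provides the latter bound. Norms are Euclidean.

Let $w^1,w^2,\dots$ be independent copies of $\mathrm w$. A possibly randomized *scheme* selects $x_i^t\in X_i$. We distinguish three classes.

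- A *clairvoyant* scheme knows all the functions, the distribution and the entire sequence.
- A *causal* scheme knows the same, except that it sees only $w^1,\dots,w^t$ when choosing $x^t$.
- In a *distributed* scheme, agent $i$ sees $f_i(\cdot;w^t)$ and $g_i(\cdot;w^t)$, acts, and then exchanges messages with its neighbors in a connected undirected graph. The graph and the bounds $C_i$ are known in advance.

Write $\Delta$ for the diameter plus one, $F^t=\sum_if_i(x_i^t;w^t)$ and $G^t=\sum_ig_i(x_i^t;w^t)$. The *peak deficit* and the *loss* are

$$D_T=\max_{1\le t_1\le t_2\le T}\Big\|\Big[\sum_{t=t_1}^{t_2}G^t\Big]_+\Big\|,\qquad \mathcal R_T=\Big[\mathbb E\sum_{t=1}^TF^t-Tq^\star\Big]_++\mathbb E D_T .$$

### B. Motivating Application: Shared Storage

Let $G^t$ be the net demand of a microgrid. For $p=1$, $D_T$ is the smallest capacity of an initially full battery that covers every shortfall. Thus $\mathcal R_T$ adds excess operating cost to required storage. It also quantifies ergodic feasibility, since the positive part of $\frac1T\sum_{t\le T}G^t$ has norm at most $D_T/T$.

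## III. Distributed Scale-Adaptive Dual Algorithm

### A. Lagrange Duality Approach

Define

$$h(\rho)=\min\{q^\star-q(\mu):\ \mu\ge0,\ \|\mu-\mu^\star\|=\rho\},\qquad I(\epsilon)=\int_0^1\frac{d\rho}{\epsilon+h(\rho)} .$$

Since $q$ is concave and $1$-Lipschitz, $0\le h(\rho)\le\rho$ and $h(\rho)/\rho$ is nondecreasing.

The functional $\Gamma_T$ in (1) is always at most $2\sqrt T$. If $h(\rho)\ge c\rho^k$ on $[0,1]$, it is $O(\log T)$ for $k=1$ and $O(T^{(k-1)/(2k-1)})$ for $k>1$.

We handle the sign constraint by an exact penalty. Let $\mathcal K=\{\mu\ge0:\|\mu\|\le2\}$, with projection $\Pi$. Let $n(\mu)$ be the unit vector along $\mu-\Pi\mu$, and set $n(\mu)=0$ on $\mathcal K$. Since $\Pi\mu$ maximizes $n(\mu)^\top u$ over $u\in\mathcal K$,

$$\operatorname{dist}(\mu,\mathcal K)=n(\mu)^\top\mu-2\|[n(\mu)]_+\|. \tag{3}$$

Define

$$\hat q_i(\mu)=\mathbb E[q_i(\mu;\mathrm w)]-2C_i\operatorname{dist}(\mu,\mathcal K),\qquad \gamma(\mu)=q^\star-\sum_i\hat q_i(\mu).$$

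Each $\hat q_i$ is concave and $3C_i$-Lipschitz, so $\gamma$ is convex.

*Lemma 3.1:* For all $\mu\in\mathbb R^p$, we have $\gamma(\mu)\ge\gamma(\Pi\mu)+\operatorname{dist}(\mu,\mathcal K)$ and $\gamma(\mu)\ge h(\|\mu-\mu^\star\|/2)$.

*Proof:* The first bound holds because $q$ is $1$-Lipschitz. One of $\operatorname{dist}(\mu,\mathcal K)$ and $\|\Pi\mu-\mu^\star\|$ is at least $\|\mu-\mu^\star\|/2$. The second bound follows because $h$ is nondecreasing and $h(\rho)\le\rho$. ∎

### B. Distributed Algorithm Derivation and Description

Fix a breadth-first spanning tree. Let $\mathcal T_i$ be the subtree rooted at $i$, and set

$$c_i=\sum_{j\in\mathcal T_i}C_j,\qquad M_i=C_i+c_i/\Delta,\qquad \bar M=\sum_iM_i .$$

Give the edge from $i$ to its parent the weight $c_i/(8\Delta)$. Let $\mathcal L$ be the weighted Laplacian and $M=\operatorname{diag}(M_i)$.

A node has at most $\Delta$ ancestors, itself included. The weighted degree of $i$ is at most $M_i/4$. Hence

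$$\sum_{j\in\mathcal T_i}M_j\le2c_i,\qquad\sum_ic_i\le\Delta,\qquad1\le\bar M\le2,\qquad\mathcal L\preceq M/2. \tag{4}$$

By pipelining partial sums up the tree and totals down, all agents learn a network sum from round $t$ by the end of round $t+2\Delta$. The root only relays sums.

Time is divided into blocks. Within a block, agents share a base price $\nu$ and a gain $\alpha$, and correct the price locally. Two independent *controllers* supply $(\nu,\alpha)$, one for odd blocks and one for even blocks. Every agent keeps a copy of both.

A controller stores a clock $\tau$, an imbalance $z\in\mathbb R^p$, a center $m\in\mathcal K$, and a nonincreasing step function $H$ on $(0,\infty)$. With $P=4000$, it computes

$$\delta=\frac{\Delta^2}{\tau},\qquad\omega(\rho)=\frac{P\Delta}{\rho+\delta}+\sqrt{H(\rho)},\qquad W(r)=\int_0^r\omega(\rho)\,d\rho,$$

$$r=W^{-1}(\|z\|),\qquad y=r+\delta,\qquad\nu=m+r\frac z{\|z\|},\qquad\alpha=\frac1{\omega(2y)}. \tag{5}$$

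If $z=0$, then $\nu=m$. Let $\hat y$ be the power of two in $[4y,8y)$.

---

**Algorithm 1** (agent $i$)

**Initialization:** both controllers have $(\tau,z,m,H)=(\Delta^2,0,0,0)$.

**For each block:** obtain $(\nu,\alpha)$ from (5) and set $b_i^1=v_i^1=0$.

**For** rounds $s=1,2,\dots$ of the block, with current realization $w$:

$$\mu_i^s=\nu+4\alpha b_i^s,\qquad x_i^s\in\operatorname*{argmin}_{x\in X_i}\{f_i(x;w)+\mu_i^{s\top}g_i(x;w)\}, \tag{6a}$$

$$e_i^s=g_i(x_i^s;w)-2C_i\,n(\mu_i^s), \tag{6b}$$

$$M_i(b_i^{s+1}-b_i^s)=e_i^s-[\mathcal L(v^s+b^s)]_i,\qquad v_i^{s+1}=v_i^s+b_i^{s+1}. \tag{6c}$$

Let $Q^s=\sum_{s'\le s}\sum_je_j^{s'}$, with $Q^s=0$ for $s\le0$. **End the block** after round $s$ if $s=2\Delta^2$ or $\|Q^{s-2\Delta}\|\ge57\Delta$. Call its length $L$.

**Update its controller** with $\hat\nu=\nu+\frac{4\alpha}{\bar ML}\sum_{s=0}^{L-1}Q^s$:

- $z'$ is the projection of $z+Q^L$ on the ball of radius $W(8)$ about the origin;
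- $m'=m+\big(1-\tau^2/(\tau+L)^2\big)(\Pi\hat\nu-m)$;
- $H'=H+(L/\hat y)\mathbf 1_{(0,\hat y]}$ if $r\ge4\delta$, and $H'=H$ otherwise;
- $\tau'=\tau+L$.

---

Every block lasts at least $2\Delta$ rounds. A controller therefore receives all the data of its last block before it is needed again.

The function $H$ records how long the price has stayed at each dyadic distance from the center, and the gain decreases at the distances visited often. At time $t$ it has $O(\log(2+t/\Delta^2))$ steps.

## IV. Algorithm Analysis

Below, $K$ denotes absolute constants and $\ell=\log(2+T/\Delta^2)$.

*Theorem 4.1:* Under Assumption 2.1, Algorithm 1 satisfies, for every $T\ge1$,

$$\mathcal R_T\le K\,(\Gamma_T+\Delta\ell).$$

The constant does not depend on $N$, $p$, the graph or the instance. □

Fix $T$. For the analysis, cut the running block at time $T$ and apply the controller update to every block. The four lemmas below hold along every sample path.

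### A. Analysis of One Block

*Lemma 4.2:* Every block satisfies

$$\sum_{s=1}^L\sum_i\big[\hat q_i(\mu_i^s)-(\mu_i^s-\nu)^\top e_i^s\big]\le L\big(q^\star-\gamma(\hat\nu)\big)+\alpha\big(1296\Delta^2+648L-\|Q^L\|^2\big).$$

*Proof:* Let $\zeta_i$ be a supergradient of $\hat q_i$ at $\hat\nu$, and let $\zeta=\sum_i\zeta_i$. Then $\|\zeta_i\|\le3C_i$ and $\|e_i^s\|\le3C_i$. The vectors $\zeta_i-M_i\zeta/\bar M$ sum to zero, so they equal $[\mathcal Lv^\star]_i$ for some $v^\star$.

The flow generated by $v^\star$ on the edge above $i$ is the sum of these vectors over $\mathcal T_i$. By (4), its norm is at most $9c_i$. Consequently,

$$\|v^\star\|_{\mathcal L}^2\le\sum_i(9c_i)^2\,\frac{8\Delta}{c_i}\le648\Delta^2,\qquad\|\mathcal Lv^\star-e^s\|_{M^{-1}}^2\le\sum_i81M_i\le162 .$$

Drop the index $s$, and mark the next iterate by $+$. Let $E=\frac12\|v-v^\star\|_{\mathcal L}^2+\frac12\|b\|_M^2$. By (6c),

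$$\begin{aligned}(\mathcal Lv^\star-e)^\top b^+&=(v^\star-v)^\top\mathcal Lb^+-b^\top\mathcal Lb^+-(b^+-b)^\top Mb^+\\&=E-E^+-\tfrac12\|b\|_{\mathcal L}^2-\tfrac12\|b^+-b\|_{M-\mathcal L}^2\\&\le E-E^+-\tfrac14\|b^+-b\|_M^2 .\end{aligned}$$

Young's inequality gives $(\mathcal Lv^\star-e)^\top(b-b^+)\le162+\frac14\|b^+-b\|_M^2$.

Summing (6c) over the agents shows that $\sum_iM_ib_i^{s+1}=Q^s$. Thus $E^{L+1}\ge\frac14\|Q^L\|^2$, and

$$\sum_{s=1}^L(\mathcal Lv^\star-e^s)^\top b^s\le324\Delta^2+162L-\tfrac14\|Q^L\|^2. \tag{7}$$

By concavity, the left side of the claim is at most

$$L\big(q^\star-\gamma(\hat\nu)\big)+L\zeta^\top(\nu-\hat\nu)+4\alpha\sum_{s,i}(\zeta_i-e_i^s)^\top b_i^s .$$

Substitute $\zeta_i=M_i\zeta/\bar M+[\mathcal Lv^\star]_i$. By the definition of $\hat\nu$, the first part cancels $L\zeta^\top(\nu-\hat\nu)$. The rest is bounded by (7). ∎

The network overhead in this lemma is of order $\alpha\Delta^2$. A long block spreads it over $2\Delta^2$ rounds. A block that ends early pays for it through the negative term $\|Q^L\|^2$.

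*Lemma 4.3:* Every block satisfies the following.

(a) $\|Q^s\|\le66\Delta$ for all $s\le L$. Unless the block is cut at $T$, either $L=2\Delta^2$ or $\|Q^L\|\ge51\Delta$.

(b) $y\le9$ and $\sqrt{y/\tau}/(P+1)\le\alpha\le3y/(P\Delta)$.

(c) $\|z+Q^L\|\le W(2y)\le(P+2)\sqrt{2\tau y}$ and $\|\hat\nu-\nu\|\le y/5$.

(d) If $z'\ne z+Q^L$, then $\gamma(\hat\nu)\ge1$.

*Proof:* Part (a) follows from the stopping rule, since $Q^s$ moves by at most $3$ per round.

Updates only increase $W$, so $r\le8$ and $y\le9$. We have $\omega(2y)\ge P\Delta/(3y)$. In the other direction, $H(\rho)\le\tau/\rho$ and $\Delta/y=\sqrt{\tau\delta}/y\le\sqrt{\tau/y}$. This proves (b).

Since $\omega$ is nonincreasing, $W(2y)-W(r)\ge y/\alpha\ge P\Delta/3>66\Delta$. The upper bound on $W(2y)$ follows from $H(\rho)\le\tau/\rho$ and $\log(1+x)\le\sqrt x$. Also, $\|\hat\nu-\nu\|\le264\alpha\Delta\le y/5$. This proves (c).

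In case (d), $8\le W^{-1}(\|z\|+66\Delta)\le r+66\Delta\alpha\le r+y/20$. Hence $r\ge7.5$ and $\|\hat\nu\|\ge r-y/5-2\ge3$. Lemma 3.1 gives $\gamma(\hat\nu)\ge1$. ∎

### B. Analysis of the Controllers

Let $B$ be the sum, over both controllers, of the final value of $\int_0^{64}\sqrt{H(\rho)}\,d\rho$. Let $S=\sum_{\text{blocks}}L\gamma(\hat\nu)$. We now index rounds by global time.

*Lemma 4.4:* For every $u\in\mathcal K$,

$$\sum_{t=1}^T\sum_i\big[\hat q_i(\mu_i^t)+(u-\mu_i^t)^\top e_i^t\big]-Tq^\star+S\le K(B+\Delta\ell). \tag{8}$$

Moreover,

$$\max_{t\le T}\Big\|\sum_{t'\le t}\sum_ie_i^{t'}\Big\|\le K(B+\Delta\ell)+3S. \tag{9}$$

*Proof:* For each controller, let $\Phi(z)=\int_0^{\|z\|}W^{-1}(a)\,da$ and $V=\Phi(z)+(m-u)^\top z$.

*Step 1: change of $V$.* We have $\nabla\Phi(z)=\nu-m$. At radius $W(\rho)$, the radial derivative of $\nabla\Phi$ is $1/\omega(\rho)$. Its tangential derivative is $\rho/W(\rho)\le1/\omega(\rho)$. Thus $\nabla\Phi$ is $\alpha$-Lipschitz on the ball of radius $W(2y)$. By Lemma 4.3(c), replacing $z$ by $z+Q^L$ increases $V$ by at most $(\nu-u)^\top Q^L+\frac\alpha2\|Q^L\|^2$.

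Projecting $z$ does not increase $V$. Indeed, the radial slope of $\Phi$ outside the ball is at least $8$, whereas $\|m-u\|<3$. Updating $H$ and $\tau$ decreases $\Phi$.

By Lemma 4.3(b) and (c), moving the center adds at most

$$\|m'-m\|\,\|z'\|\le\frac{2L}\tau\cdot\frac{6y}5\cdot(P+2)\sqrt{2\tau y}\le KL\alpha .$$

Altogether,

$$(u-\nu)^\top Q^L\le V-V'+\tfrac\alpha2\|Q^L\|^2+KL\alpha .$$

*Step 2: cancellation of the overhead.* Add this inequality to Lemma 4.2. By Lemma 4.3(a), every uncut block satisfies $1296\Delta^2-\frac12\|Q^L\|^2\le648L$. The cut block contributes an extra $1296\alpha\Delta^2\le K\Delta$ at most.

Initially $V=0$, and at the end $V\ge-3\|z\|$. At all times,

$$\|z\|\le W(8)\le B+K\Delta\ell. \tag{10}$$

It therefore suffices for (8) to show that $\sum_{\text{blocks}}L\alpha\le K(B+\Delta\ell)$.

*Step 3: sum of the gains.* Suppose that $r\ge4\delta$. Note that $4y\le\hat y\le64$. On $[2y,4y]$, both $H$ and $L/\hat y$ are at most $\alpha^{-2}$. For $L/\hat y$, this follows from $L\le2\Delta^2$ and Lemma 4.3(b). Hence the update increases $\int_0^{64}\sqrt H$ by at least

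$$2y\cdot\frac L{\hat y}\cdot\frac\alpha{2\sqrt2}\ge\frac{L\alpha}{12}.$$

These blocks contribute at most $12B$.

If $r<4\delta$, then $L\alpha\le15\Delta L/(P\tau)$. Since $\tau'\le3\tau$, we have $L/\tau\le3\log(\tau'/\tau)$. These blocks contribute at most $K\Delta\ell$, which proves (8).

Finally, a partial sum in (9) consists of the two vectors $z$, a partial block, and the amounts removed by projection. By Lemma 4.3(d), each removed amount has norm at most $3L\le3L\gamma(\hat\nu)$. Together with (10) and Lemma 4.3(a), this proves (9). ∎

The next lemma shows why the algorithm need not know $h$.

*Lemma 4.5:* For all $\epsilon,\theta>0$, we have $B\le160\,I(\epsilon)/\theta+\theta(T\epsilon+7S)$.

*Proof:* Consider one controller and index its blocks by $k$. Let $\bar m_k$ follow the recursion of $m_k$, started at $\mu^\star$ instead of $0$. Then $\|m_k-\bar m_k\|\le\tau_1^2/\tau_k^2\le\delta_k$.

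By convexity and Lemma 3.1,

$$\gamma(\bar m_k)\le\tau_k^{-2}\sum_{j<k}(\tau_{j+1}^2-\tau_j^2)\,\gamma(\hat\nu_j).$$

Since $\tau_{k+1}\le3\tau_k$, we have $\sum_{k>j}L_k/\tau_k^2\le3/\tau_{j+1}$. Also, $\tau_{j+1}^2-\tau_j^2\le2L_j\tau_{j+1}$. Therefore

$$\sum_kL_k\gamma(\bar m_k)\le6\sum_kL_k\gamma(\hat\nu_k). \tag{11}$$

If block $k$ updates $H$, then $\delta_k\le y_k/5$, and

$$\tfrac45y_k\le r_k=\|\nu_k-m_k\|\le\tfrac25y_k+\|\hat\nu_k-\mu^\star\|+\|\bar m_k-\mu^\star\|.$$

One of the last two distances is at least $y_k/5$. Lemma 3.1 then yields

$$h(\hat y_k/80)\le h(y_k/10)\le\gamma(\hat\nu_k)+\gamma(\bar m_k). \tag{12}$$

Put $\varphi(\rho)=\epsilon+h(\rho/80)$, and integrate $\sqrt H\le1/(\theta\varphi)+\theta H\varphi$ over $[0,64]$. The first term gives at most $80I(\epsilon)/\theta$. Since $\varphi$ is nondecreasing, the second gives at most $\theta\sum L_k\varphi(\hat y_k)$, where the sum runs over the blocks that update $H$. Apply (11) and (12), and add the two controllers. ∎

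### C. Cost and Feasibility

*Proof of Theorem 4.1:* Write $n_i^t=n(\mu_i^t)$ and $U=\sum_{t,i}2C_i\|[n_i^t]_+\|$. The price $\mu_i^t$ is independent of $w^t$. By (3), (6a) and (6b),

$$\mathbb E\big[\hat q_i(\mu_i^t)-\mu_i^{t\top}e_i^t\big]=\mathbb E\big[f_i(x_i^t;w^t)+4C_i\|[n_i^t]_+\|\big].$$

For $u\in\{0,\mu^\star\}$, we have $u^\top n_i^t\le\|[n_i^t]_+\|$. Taking expectations in (8) gives

$$\mathbb E\sum_{t}(F^t+u^\top G^t)-Tq^\star+\mathbb EU+\mathbb ES\le K(\mathbb EB+\Delta\ell). \tag{13}$$

Since $F^t+\mu^{\star\top}G^t\ge\tilde q(\mu^\star;w^t)$, the choice $u=\mu^\star$ yields

$$\mathbb EU+\mathbb ES\le K(\mathbb EB+\Delta\ell).$$

Insert this into Lemma 4.5, and take $\theta$ to be a small enough absolute constant. As $B\le32\sqrt T$ is bounded, we can rearrange to obtain

$$\mathbb EB\le K\big(I(\epsilon)+T\epsilon+\Delta\ell\big).$$

The choice $u=0$ in (13) now bounds the cost regret.

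For the deficit, $G^t\le\sum_ie_i^t+\sum_i2C_i[n_i^t]_+$ componentwise. Hence $D_T$ is at most $U$ plus twice the left side of (9). Take expectations and minimize over $\epsilon$. ∎

## V. Fundamental Limits

### A. The Network Term

*Proposition 5.1:* On every graph with $N\ge2$, there are two instances with the same bounds $C_i$ and the following properties. Both have $\Gamma_T=O(\log(1+T))$ and admit a causal scheme with zero loss. Every distributed scheme has $\mathcal R_T\ge\min\{T,\Delta-1\}/12$ on one of them, whatever the size of its messages.

*Proof:* Take agents $1$ and $2$ at distance $\Delta-1$, with $C_1,C_2\ge1/3$. Set

$$g_1=\pm1/6,\qquad X_2=[0,1/3],\qquad f_2(x)=x,\qquad g_2(x)=-x,$$

and let all other functions vanish. In both instances, $h(\rho)=\rho/6$ on $[0,1]$. The constant decisions $1/6$ and $0$, respectively, have zero loss.

Let $T_0=\min\{T,\Delta-1\}$. The quantity $\xi=\mathbb E\sum_{t\le T_0}x_2^t$ cannot depend on the sign of $g_1$. The loss is at least $T_0/6-\xi$ for the plus sign and at least $\xi$ for the minus sign. ∎

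### B. The Centralized Term

Deterministic instances may have zero loss even when the dual is flat. A lower bound in terms of $h$ therefore needs noise.

*Assumption 5.1:* There is $\sigma\in(0,1]$ such that

$$\mathbb E\big[(\tilde q(\mu;\mathrm w)-\tilde q(\mu^\star;\mathrm w))^2\big]\ge\sigma^2\|\mu-\mu^\star\|^2$$

for all $\mu\ge0$ with $\|\mu-\mu^\star\|\le1$. □

This holds if $\mathrm w$ enters only through an additive term in the coupling constraints that has nonsingular covariance. The steady-state control problem of [1, Sec. II-B] has this additive form.

Below, $K_\sigma$ denotes constants that depend only on $\sigma$. For a given scheme, put $A=\mathcal R_T+\log T$.

*Theorem 5.2:* Let Assumptions 2.1 and 5.1 hold, and let $T\ge16$. Every clairvoyant scheme satisfies

$$\Gamma_T\le K_\sigma(\mathcal R_T+\log T)\log\log T .$$

*Proof:* Let $\epsilon=A/T$ and $J(\rho)=1+\log(1+h(\rho)/\epsilon)$. Then $1\le J\le2A$ on $[0,1]$. We first show that

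$$\Lambda:=\frac{\rho J(\rho)}{(\epsilon+h(\rho))A}\le K_\sigma\qquad\text{for all }\rho\in(0,1]. \tag{14}$$

Fix $\rho$, and let $\mu$ attain $h(\rho)$. The variables

$$Y^t=\big(\tilde q(\mu;w^t)-\tilde q(\mu^\star;w^t)\big)/\rho$$

are i.i.d. in $[-1,1]$, with mean $-h(\rho)/\rho$ and second moment at least $\sigma^2$.

*Step 1: small loss permits few large block sums.* Take $\lfloor T/L\rfloor$ disjoint blocks of length $L$, and let $Y_b$ be the sum of $Y^t$ over block $b$. Put $\lambda^t=\mu$ on the $k$ blocks with $Y_b>2D_T$, and $\lambda^t=\mu^\star$ elsewhere.

Subtract the componentwise minimum of $\mu$ and $\mu^\star$ from $\lambda^t$. The remainder is nonnegative, has norm at most $\rho$, and is constant on each of at most $2k+1$ intervals. Hence $\sum_t\lambda^{t\top}G^t\le(2+2k\rho)D_T$. Since $F^t\ge\tilde q(\lambda^t;w^t)-\lambda^{t\top}G^t$, it follows that

$$\sum_tF^t+2D_T\ge\sum_t\tilde q(\mu^\star;w^t)+\rho\sum_b[Y_b-2D_T]_+ .$$

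The last term thus has mean at most $2A$. By Markov's inequality, with probability at least $1/2$ it is at most $8A$ and $D_T\le4A$. On that event, at most $1/\rho$ blocks have $Y_b\ge16A$.

*Step 2: large $\Lambda$ produces many such blocks.* The Berry–Esseen theorem provides $n_0$ and $\pi\in(0,1/2]$, depending only on $\sigma$, such that

$$\mathbb P(Y^1+\dots+Y^n\ge\sqrt n)\ge\pi\qquad\text{whenever }n\ge n_0\text{ and }\sqrt n\,h(\rho)/\rho\le1 .$$

Choose

$$j=\Big\lceil\frac J{2\log(1/\pi)}\Big\rceil,\qquad n=\max\{n_0,\lceil(16A/j)^2\rceil\},\qquad L=jn .$$

Then $n\le K_\sigma(A/J)^2$ and $L\le K_\sigma A^2/J$. Consequently,

$$\sqrt n\,h(\rho)/\rho\le K_\sigma/\Lambda,\qquad T/L\ge\Lambda e^J/(K_\sigma\rho).$$

Suppose that $\Lambda$ exceeds a large enough constant depending on $\sigma$. Splitting a block into $j$ pieces gives $\mathbb P(Y_b\ge16A)\ge\pi^j\ge\pi e^{-J/2}$. The number of such blocks is then binomial with mean at least $8/\rho\ge8$. By Chebyshev's inequality, it exceeds $1/\rho$ with probability greater than $1/2$. This contradicts Step 1 and proves (14).

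*Step 3: integration.* Let $\rho_0=\sup\{\rho\le1:h(\rho)\le\epsilon\}$, which is at least $1/T$. By (14), $\rho_0/\epsilon\le K_\sigma A$. For $\rho>\rho_0$, we have $h(\rho)\ge\epsilon\rho/\rho_0$. Using (14) again,

$$I(\epsilon)\le K_\sigma A+K_\sigma A\int_{\rho_0}^1\frac{d\rho}{\rho\,(1+\log(\rho/\rho_0))}\le K_\sigma A\log\log T .$$

Finally, $\Gamma_T\le A+I(\epsilon)$. ∎

*Theorem 5.3:* In the setting of Theorem 5.2, let $p=1$. Every causal scheme satisfies $\Gamma_T\le K_\sigma(\mathcal R_T+\log T)$.

*Proof:* Set $\epsilon=4A/T$. For $u=\pm1$, let $h_u(\rho)=q^\star-q(\mu^\star+u\rho)$, with value $\infty$ if $\mu^\star+u\rho<0$. Since $h=\min_uh_u$, it suffices to prove that $\int_0^1d\rho/(\epsilon+h_u)\le K_\sigma A$ for each $u$.

Let $\bar\rho$ be the largest $\rho\in[0,1]$ with $h_u(\rho)\le\sigma^2\rho/10$. The integral beyond $\bar\rho$ is at most $K_\sigma\log T$, so assume $\bar\rho>0$. By monotonicity, it remains to bound the integral over $[0,\bar\rho/4]$.

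The function $X(\rho;w)=\tilde q(\mu^\star+u\rho;w)-\tilde q(\mu^\star;w)$ is concave in $\rho$. Let $Y_1$ and $Y_0$ be its chord slopes on $[0,\bar\rho]$ and $[\bar\rho/2,\bar\rho]$. Then $Y_0\le Y_1$, $\mathbb E|Y_1|\ge\sigma^2$, $-\sigma^2/10\le\mathbb EY_1\le0$ and $\mathbb EY_0\ge-\sigma^2/5$. Hence

$$\mathbb E[Y_0]_+\ge\mathbb E[Y_1]_+-\mathbb E(Y_1-Y_0)\ge\sigma^2/4 .$$

Every chord slope within $[0,\bar\rho/2]$ is at least $Y_0$.

On $[0,\bar\rho/2]$, define $\Psi$ by $\Psi(0)=0$, $\Psi'(0)=-4A$ and $\Psi''=\sigma^4/(32(\epsilon+h_u))$. Suppose, for a contradiction, that $\Psi'(\bar\rho/4)\ge4A+1$.

Let $\phi(z)=\max_{0\le\rho\le\bar\rho/2}\{\rho z-\Psi(\rho)\}$, which is $1$-Lipschitz. Let $Z^1=0$ and $Z^{t+1}=[Z^t+G^t]_+$, so that $\max_{t\le T+1}Z^t=D_T$. For every $\rho\in[0,\bar\rho]$,

$$F^t+(\mu^\star+u\rho)(Z^{t+1}-Z^t)\ge\tilde q(\mu^\star;w^t)+X(\rho;w^t). \tag{15}$$

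While $Z^t\le4A$, define $\rho_t$ by $\Psi'(\rho_t)=uZ^t$, and put $\eta=\sigma^2/(4\Psi''(\rho_t))$. Since $\Psi''$ is nonincreasing and $\int_{\rho_t}^{\bar\rho/4}\Psi''\ge1$, we have $\rho_t+\eta\le\bar\rho/2$.

Use both $\rho_t$ and $\rho_t+\eta$ in (15) and in the maximum defining $\phi(uZ^{t+1})$, and keep the better bound. This gives

$$\begin{aligned}&F^t+\mu^\star(Z^{t+1}-Z^t)+\phi(uZ^{t+1})-\phi(uZ^t)-\tilde q(\mu^\star;w^t)\\&\qquad\ge X(\rho_t;w^t)+\eta\,[Y_0(w^t)-\sigma^2/8]_+ .\end{aligned}$$

By causality, the conditional mean of the right side is at least $-h_u(\rho_t)+\eta\sigma^2/8=\epsilon$.

Sum this inequality until $Z^t$ first exceeds $4A$, and use (15) with $\rho=0$ afterwards. Since $\mathbb P(D_T\le4A)\ge3/4$,

$$2A\ge\mathbb E\sum_tF^t-Tq^\star+2\,\mathbb ED_T\ge\tfrac34T\epsilon=3A,$$

a contradiction. Thus $\int_0^{\bar\rho/4}\Psi''\le8A+1$, as required. ∎

*Proposition 5.4:* For every large $T$, there is an instance with $N=p=1$ and $\sigma^2=1/12$ on which a clairvoyant scheme has loss at most $4T^{1/4}$. Every causal scheme has loss at least $T^{1/4}(\log\log T)/K$ on this instance.

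*Proof:* Put $a=T^{1/4}$ and $\epsilon_0=a/T$. Let $X_1=[-\frac12,\frac12]$, let $\mathrm w$ be uniform on $X_1$, and set

$$f_1(x)=\epsilon_0(e^{a|x|}-1),\qquad g_1(x;w)=x+w .$$

Then $\mu^\star=q^\star=0$ and $h(\rho)\le(\rho/a)[\log(\rho\sqrt T)]_+$.

If $\epsilon\ge\epsilon_0\log T$, then $T\epsilon\ge a\log T$. Otherwise,

$$I(\epsilon)\ge\int_{T^{-1/2}\log T}^1\frac{a\,d\rho}{\rho\,(1+\log(\rho\sqrt T))}\ge\frac a2\log\log T .$$

The causal bound now follows from Theorem 5.3.

The clairvoyant scheme is a taut string (cf. [18]). It minimizes $\sum_t(x^t)^2$ over $X_1^T$ subject to $|\Sigma^t|\le a$ for all $t$, where $\Sigma^t=\sum_{s\le t}(x^s+w^s)$. This problem is feasible, and its solution has $D_T\le2a$.

Suppose that $x^t>v\ge0$, and let $[t_1,t_2]\ni t$ be the maximal interval on which this holds. At an endpoint, one could lower $x$ and raise its outer neighbor, if any, by the same amount. This would reduce the objective, so optimality forces $\Sigma^{t_2}=-a$, and also $\Sigma^{t_1-1}=a$ if $t_1>1$. Hence $\sum_{s=t_1}^{t_2}(-w^s-v)\ge a$.

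One of the two parts of this sum, split at $t$, is at least $a/2$. By Hoeffding's lemma, $\exp\big(8v\sum(-w^s-v)\big)$ is a supermartingale in either time direction. The maximal inequality and symmetry give $\mathbb P(|x^t|>v)\le4e^{-4av}$. Integrating, $\mathbb Ef_1(x^t)\le\frac43\epsilon_0$. The loss is at most $\frac43a+2a\le4a$. ∎

Let $\mathcal R_T^{\rm cl}$ and $\mathcal R_T^{\rm ca}$ denote the infimal losses of clairvoyant and causal schemes on a given instance.

*Corollary 5.5:* Under Assumptions 2.1 and 5.1, and for $T\ge16$, the loss of Algorithm 1 is at most

$$K_\sigma(\mathcal R_T^{\rm cl}+\log T)\log\log T+K\Delta\log T .$$

If $p=1$, it is also at most $K_\sigma(\mathcal R_T^{\rm ca}+\log T)+K\Delta\log T$.

Suppose, for any $p$, that $h(\rho)\asymp\rho^k$ on $[0,1]$ with $k>1$. As $T\to\infty$, both the loss of Algorithm 1 and $\mathcal R_T^{\rm cl}$ are then of order $T^{(k-1)/(2k-1)}$, with constants independent of the graph.

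*Proof:* The first two claims combine Theorem 4.1 with Theorems 5.2 and 5.3. For the last, the upper bound is Theorem 4.1. For the lower bound, either $A\ge T$, or we may take $\rho=(A/T)^{1/k}$ in (14). This gives $(T/A)^{1-1/k}=O(A)$. ∎

For example, let the dual be smooth and strongly concave near $\mu^\star\ne0$, so that $k=2$. Under Assumption 5.1, the optimal loss per round is of order $T^{-2/3}$. Algorithm 1 attains it once $T^{1/3}$ exceeds $\Delta\log T$.

## VI. Conclusions

Under Assumption 2.1, a single distributed algorithm attains the centralized bound $\Gamma_T$, up to an absolute constant and an additive term of order $\Delta\log(2+T/\Delta^2)$. With nondegenerate noise, the lower bounds show how little coordination, knowledge of the model and foresight can add.

Three questions remain open. We do not know whether the logarithm in the network term is necessary. For $p\ge2$ and irregular $h$, we determine the causal optimum only within the factor $\log\log T$, apart from additive logarithmic terms. Finally, the lower bounds weaken as $\sigma\to0$, so they do not capture the gain from pooling many independent local disturbances.
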